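# The Privacy Cost of Balanced Partitioning

Claude

*Autonomous unpublished manuscript*

Abstract—**Parallel composition lets analyses of disjoint parts of a dataset share one privacy budget $\epsilon$. Ebadi, Antignac and Sands showed that this works for Bernoulli partitioning, which guarantees nothing about the sizes of the parts, and gave much larger bounds for partitions of prescribed sizes. We determine what a size guarantee must cost, over all partitioning methods. For any number of parts and any target proportions, we give the optimal cost in closed form as a function of the tolerated imbalance. For two halves whose sizes may differ by a factor $e^r$ and a sublinear additive term, it is $\epsilon+\ln\cosh(\max\{\epsilon-r/2,0\})$. For $k$ parts whose sizes may differ by only $w$ items, it is $\epsilon+\Theta(\epsilon^2+\epsilon/w)$ when $\epsilon\le1$, with constants independent of $k$ and of the dataset. The starting point is an exact form of their stability theorem.**

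## 1. Introduction

Partitioning splits a dataset into disjoint parts that are analysed separately. A method intended for a differential privacy framework such as PINQ [13] should meet three requirements.

- **Coverage.** Every item belongs to exactly one part.
- **Balance.** On every run, the parts have approximately the requested relative sizes.
- **Privacy.** Running an $\epsilon$-differentially private query on each part costs little more than $\epsilon$, even though the size of the dataset is secret.

Ebadi, Antignac and Sands [6] introduced *probabilistic stability* to measure this cost. Their main theorem [6, Theorem 4.3] bounds it for recursively defined samplers and the two-way partitions they induce. For Bernoulli partitioning they obtain $\epsilon$, but all items may then land in one part. For a split into exact halves their bound is about $2.5\epsilon$ when $\epsilon$ is small.

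We replace these bounds by an equality and then optimise over all partitioning methods. For $k$ equal parts, the results are as follows. The function $\Gamma$ is explicit and satisfies $\Gamma(d)\le d^2/8$.

| Guarantee on the sizes | Privacy cost | Reference |
|---|---|---|
| None (Bernoulli) | $\epsilon$ | [6] |
| Fixed, as equal as possible | $\epsilon+\ln\big(\frac1k+\frac{k-1}{k}e^{2\epsilon}\big)$ | Corollary 4.2 |
| Ratio at most $e^r$, up to sublinear terms | optimum $\epsilon+\Gamma((2\epsilon-r)_+)$ | Theorem 4.3 |
| Difference at most $w$ (for $\epsilon\le1$) | optimum $\epsilon+\Theta(\epsilon^2+\epsilon/w)$ | Theorem 4.4 |

We fix terminology in Section 2. Section 3 explains why partitions need more care than samples, and Section 4 presents the results. The longer proofs are in the appendices.

## 2. Preliminaries

**Differential Privacy.** A dataset is a finite subset of an infinite universe. Two datasets are *neighbours* if one is obtained from the other by adding an item.

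**Definition 1** (Differential privacy [5]). A mechanism $M$ is $\epsilon$-differentially private if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]$ for all neighbours $D,D'$ and all events $E$.

Let $\mathrm{Lap}$ denote Laplace noise of scale one. If a bounded score $\varphi$ changes by at most $\epsilon$ between neighbours, then $\varphi(D)+\mathrm{Lap}$ is $\epsilon$-differentially private. For $T\ge\sup\varphi$,

$$\Pr[\varphi(D)+\mathrm{Lap}\ge T]=\tfrac12e^{-T}e^{\varphi(D)}.\tag{1}$$

**Compositions.** A query on $k$-tuples of datasets has *budgets* $(\epsilon_1,\dots,\epsilon_k)$ if it is $\epsilon_i$-differentially private in its $i$th argument when the others are fixed. An example is a parallel query $\langle M_1,\dots,M_k\rangle$ in which $M_i$ is $\epsilon_i$-differentially private.

**Partitioning.** A *partitioner* $RS$ maps each dataset $D$ to a random ordered partition $(K_1,\dots,K_k)$ of $D$, where $k\ge2$. It may inspect the items, and parts may be empty.

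**Definition 2** (Probabilistic stability, after [6]). The stability of $RS$ at given budgets is the least $\sigma$ such that $M\circ RS$ is $\sigma$-differentially private for every query $M$ with those budgets. When all budgets equal $\epsilon$, we write it $\sigma_{RS}(\epsilon)$.

Sampling without replacement is the case $k=2$ with budgets $(\epsilon,0)$.

Fix positive target proportions $p=(p_1,\dots,p_k)$ with sum one, and let $p_*=\min_ip_i$. We speak of *equal parts* when every $p_i$ is $1/k$.

**Definition 3** (Balance). Let $r\ge0$. A partitioner is *$(r,w)$-balanced* if every possible output satisfies

$$\frac{|K_i|}{p_i}\le e^r\,\frac{|K_j|}{p_j}+\frac{w}{p_*}\qquad\text{for all }i,j.$$

It is *$(r,o(N))$-balanced* if this holds with $w=w(N)=o(N)$, where $N=|D|$. It is *centred* if $\mathbb E|K_i|=p_iN+o(N)$ for each $i$, uniformly over datasets of size $N$.

For equal parts, balance means $|K_i|\le e^r|K_j|+w$.

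We write $\Sigma_N$ for the set of vectors in $\mathbb N^k$ with sum $N$, $\mathbf e_i$ for the $i$th unit vector, and $v^i=\mathbf e_i-p$. Note that

$$\sum_ip_iv^i=0,\qquad\sum_ip_i\|v^i\|_2^2=1-\sum_ip_i^2.\tag{2}$$

Finally, $u_+=\max\{u,0\}$ and $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$.

## 3. Partitions Built from Samples

The theorem of [6] considers a uniform sampler that is updated recursively when an item arrives. If the update changes the sample in $m$ items with probability $\beta_m$, the theorem assigns to the induced partition the stability

$$\ln\sum_m\beta_m\,e^{(m+|m-1|)\epsilon}.$$

This presumes that the complement changes in $|m-1|$ items. It changes in $m+1$ items when the new item goes to the complement, and the formula can then underestimate the cost.

**An example.** Let the sample consist of all items except one, chosen uniformly. When an item arrives at a dataset of size $N\ge1$, add the previously omitted item to the sample with probability $1/(N+1)$, and otherwise add the new item. Then $m=1$, and the formula gives $\epsilon$.

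Now compare $\{\zeta\}$ with $\{\zeta,\xi\}$ under the parallel query

$$M_1(K_1)=\epsilon|K_1\cap\{\zeta,\xi\}|+\mathrm{Lap},\qquad M_2(K_2)=\epsilon\big(\mathbf 1[\xi\in K_2]-\mathbf 1[\zeta\in K_2]\big)+\mathrm{Lap}.$$

The two scores sum to $-\epsilon$ on the first dataset. On the second they sum to $0$ or $2\epsilon$, with equal probability. By (1), the probability that both answers are large increases by the factor $(e^\epsilon+e^{3\epsilon})/2>e^\epsilon$.

We therefore track the sizes of all parts jointly.

## 4. Balanced Partitioning

This section answers three questions.

1. What is the exact stability of a given random partition?
2. What is the best stability when the ratios between part sizes are bounded?
3. What is the best stability when their differences are bounded?

### 4.1. From Bounds to Exact Stability

Call a partitioner *symmetric* if it draws a size vector from a law $\pi_N$ on $\Sigma_N$ and then chooses a uniform partition with those sizes. The fixed-size, fraction and Bernoulli partitioners of [6] are symmetric. Define

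$$\nu_{N,i}(s)=\frac{s_i+1}{N+1}\,\pi_{N+1}(s+\mathbf e_i),\qquad s\in\Sigma_N.$$

This is the probability that a newly added item lies in part $i$ while the $N$ old items have size vector $s$. Let $\mathcal F_N$ be the set of positive functions on $\Sigma_N$ satisfying

$$|\ln f(s)-\ln f(s')|\le\sum_i\epsilon_i|s_i-s_i'|.$$

For a measure $\mu$, write $\mu(f)=\sum_s\mu(s)f(s)$.

**Theorem 4.1** (Exact stability). *The stability $\sigma$ of a symmetric partitioner at budgets $(\epsilon_1,\dots,\epsilon_k)$ satisfies*

$$e^\sigma=\sup_{N\ge0}\ \sup_{f\in\mathcal F_N}\max\left\{\frac{\sum_ie^{\epsilon_i}\nu_{N,i}(f)}{\pi_N(f)},\ \frac{\pi_N(f)}{\sum_ie^{-\epsilon_i}\nu_{N,i}(f)}\right\}.$$

The proof is in Appendix B.1. The theorem covers both sampling and partitioning, and needs no recursive description of the method.

**Corollary 4.2** (Deterministic sizes). *Suppose the size vectors $s^N$ are deterministic and $s^{N+1}=s^N+\mathbf e_j$. Put $q=s^{N+1}/(N+1)$. The exact cost between datasets of sizes $N$ and $N+1$ is*

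$$\epsilon_j+\ln\Big(q_j+\sum_{i\ne j}q_ie^{2\epsilon_i}\Big).$$

*Proof.* The measure $\nu_{N,i}$ is a mass $q_i$ at $s^N+\mathbf e_j-\mathbf e_i$. Put $c_j=\epsilon_j$ and $c_i=2\epsilon_i+\epsilon_j$ for $i\ne j$. The first ratio in Theorem 4.1 is at most $\sum_iq_ie^{c_i}$, with equality for $f(s)=\exp\sum_i\epsilon_i|s_i-s_i^N|$. The second is at most $(\sum_iq_ie^{-c_i})^{-1}\le\sum_iq_ie^{c_i}$. □

Suppose, for instance, that $k$ equal parts grow in turn. Then $q_j\ge1/k$, with equality when $k$ divides $N+1$. Hence

$$\sigma_{RS}(\epsilon)=\epsilon+\ln\Big(\frac1k+\frac{k-1}{k}e^{2\epsilon}\Big)\le3\epsilon.\tag{3}$$

This equals $2\epsilon+\ln\cosh\epsilon$ for halves and tends to $3\epsilon$ as $k$ grows.

From now on all budgets equal $\epsilon$.

### 4.2. Partitioning with Bounded Ratios

For $d\ge0$ define

$$\Gamma(d)=\max_{A\subseteq\{1,\dots,k\}}\Big[\ln\big(1-p_A+p_Ae^d\big)-p_Ad\Big],\qquad p_A=\sum_{i\in A}p_i.$$

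This function is nondecreasing and $1$-Lipschitz, and it is positive for $d>0$. Hoeffding's lemma gives $\Gamma(d)\le d^2/8$. Our main result is the following.

**Theorem 4.3** (Optimal stability). *Let $\epsilon>0$ and $r\ge0$, and put*

$$\sigma^*=\epsilon+\Gamma\big((2\epsilon-r)_+\big).$$

- *(a) Every centred $(r,o(N))$-balanced partitioner has $\sigma_{RS}(\epsilon)\ge\sigma^*$. For equal parts, or for $r=0$, the word "centred" can be omitted.*
- *(b) For every $\eta\in(0,1]$ there is a centred $(r,w)$-balanced partitioner with $\sigma_{RS}(\epsilon)\le\sigma^*+2\eta$, where*
$$w=O\!\left(\Big(\frac\epsilon\eta+e^r\Big)\frac{\ln(2k/\eta)}{\eta}\right).$$
*The implied constant is absolute. In particular, $w$ does not depend on $N$.*

Thus $\sigma^*$ is exactly the infimum of the stability over the class in (a). The lower bound includes partitioners that inspect the data, and its proof uses only parallel Laplace queries (Appendix A.2).

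The theorem identifies a threshold: *the surcharge over $\epsilon$ can be made arbitrarily small if and only if the tolerated size ratio is at least $e^{2\epsilon}$.* For halves, $\Gamma(d)=\ln\cosh(d/2)$. At $\epsilon=0.5$, exact halves cost about $1.120$, the optimum with ratio $1$ is about $0.620$, and the optimum with ratio $2$ is about $0.512$.

**The partitioner.** Set

$$d=(2\epsilon-r)_++\eta,\quad L=\Big\lceil\frac2\eta\ln\frac{4k^2}\eta\Big\rceil,\quad\kappa=\frac\eta{2L},\quad w=\max\Big\{\frac d\kappa,\,(1+e^r)L\Big\},$$

and define the penalty

$$H(x)=\max_{\operatorname{osc}\theta\le d}\Big[\langle\theta,x\rangle-\frac1{2\kappa p_*}\sum_ip_i\theta_i^2\Big].$$

Let $\mathrm{Mult}_N(s)=N!\prod_ip_i^{s_i}/s_i!$ be the law of the sizes under Bernoulli partitioning.

> **Algorithm 1** Partitioning with bounded ratios
>
> 1. Let $N=|D|$.
> 2. Among the $(r,w)$-balanced vectors $s\in\Sigma_N$, draw one with probability proportional to $\mathrm{Mult}_N(s)\,e^{-H(s-Np)}$.
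> 3. Return a uniform partition of $D$ with sizes $s$.

The choice of $d$ has a simple explanation. A query answer can favour an unbalanced partition by a factor $e^{2\epsilon}$ per item moved. At the edge of the permitted region, the multinomial weights already oppose such a move by a factor $e^r$. The penalty has to supply only the remaining factor $e^{2\epsilon-r}$, and a penalty of slope $d$ costs about $\Gamma(d)$ in privacy. Appendix B.2 gives the proof.

### 4.3. Partitioning with Bounded Differences

The additive slack in Theorem 4.3 depends on $k$, $\epsilon$ and $\eta$. We now fix it in advance.

**Theorem 4.4** (Optimal stability at a given slack). *There are absolute constants $c,C>0$ such that the following holds for all $k\ge2$ equal parts and all $w\ge1$.*

- *(a) Every $(0,w)$-balanced partitioner satisfies, for all $\epsilon>0$,*
$$\sigma_{RS}(\epsilon)\ge\epsilon+\max\Big\{\Gamma(2\epsilon),\ \frac{(1-1/k)\,\epsilon}{2(w+1)}\Big\}.$$
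*For $\epsilon\le1$ this is at least $\epsilon+c(\epsilon^2+\epsilon/w)$.*
- *(b) There is a single $(0,w)$-balanced partitioner that satisfies, for all $\epsilon\in(0,1]$,*
$$\sigma_{RS}(\epsilon)\le\epsilon+C(\epsilon^2+\epsilon/w).$$

So for any $\tau>0$, a slack of $O(1/\tau)$ items gives stability $(1+\tau)\epsilon$ at all sufficiently small budgets, however many parts and items there are. A slack of this order is also necessary.

**The partitioner.** For $w<128$, the partitioner of (3) suffices. Otherwise put $W=w/2$ and

$$\psi(x)=\frac W{W-x}+\frac W{W+x},\qquad h(x)=\begin{cases}e^{-\psi(x)}&|x|<W,\\0&\text{otherwise.}\end{cases}$$

> **Algorithm 2** Partitioning with bounded differences
>
> 1. Let $N=|D|$.
> 2. Draw $s\in\Sigma_N$ with probability proportional to $\prod_jh(s_j-N/k)/s_j!$.
> 3. Return a uniform partition of $D$ with sizes $s$.

Step 2 takes $O(k^2w^2)$ arithmetic operations by dynamic programming over partial sums. The algorithm does not use $\epsilon$, so a framework can partition the data before the budget is chosen. The two parts of the theorem are proved in Appendices A.3 and B.3.

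## 5. Related work

The closest work is [6], from which we take the problem and the notion of probabilistic stability. It analyses particular methods and does not ask for the best one. Parallel composition in PINQ is due to McSherry [13].

Balle, Barthe and Gaboardi [1] and Schuchardt et al. [15] use couplings and optimal transport to obtain tight amplification bounds for given samplers. Testing privacy against functions with Lipschitz logarithm underlies the multiplicative Kantorovich metric of Chatzikokolakis et al. [3]. Theorem 4.1 combines that idea with a reduction to size vectors.

Bun et al. [2] use a noisy count to show that data-dependent sample sizes can degrade privacy, and propose randomised rounding for proportional sampling. Our attacks also use noisy counts, but combine the resulting constraints across all dataset sizes.

Independent assignment of items to batches is studied as balls-and-bins sampling [4] and random allocation [9]. Ganesh [10] analyses Poisson batches truncated at a maximum size. Feldman, McMillan and Talwar [8] handle truncation and observable batch sizes with dummy items. These last two approaches control sizes by dropping or padding items, and their guarantees are for approximate differential privacy. Our partitioners keep every item and add none.

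Conditioning independent assignments on their sizes goes back to rejective sampling [11]. The penalty $H$ is a Moreau envelope [14], and the independence of $k$ in Theorem 4.4 rests on Efron's monotonicity theorem [7]. We know of no earlier work that determines either trade-off in Theorems 4.3 and 4.4.

## 6. Conclusion

Guaranteed balance and inexpensive parallel composition are compatible. Exactly equal parts can nearly triple the privacy cost. A bounded slack brings the cost arbitrarily close to $\epsilon+\Gamma(2\epsilon)\le\epsilon+\epsilon^2/2$, and tolerating a ratio $e^r$ reduces the argument of $\Gamma$ by exactly $r$, until it reaches zero.

Our results concern pure differential privacy and size guarantees that hold on every run. We have not optimised the constant $C$ in Theorem 4.4. Its best value and the corresponding trade-offs for approximate differential privacy are left open.

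## Appendix A. Attacks on Balanced Partitioners

### A.1. A Constraint Between Consecutive Sizes

Let $RS$ be any partitioner with finite stability $\sigma=\sigma_{RS}(\epsilon)$, and put $\Lambda=e^{\sigma-\epsilon}$. Take $n$ distinct items in a uniformly random order. For $N\le n$, let $D_N$ be the set of the first $N$, and let $S^N$ be the size vector of $RS(D_N)$.

**Lemma A.1.** *Let $\Phi(s)=\sum_i\varphi_i(s_i)$, where each $\varphi_i:\mathbb Z\to\mathbb R$ is $\epsilon$-Lipschitz. For $N<n$,*

$$\mathbb E\sum_i\frac{S_i^{N+1}}{N+1}\,e^{\Phi(S^{N+1}-\mathbf e_i)}\le\Lambda\,\mathbb E\,e^{\Phi(S^N)}.\tag{4}$$

*Proof.* Fix $D$ and $\xi\notin D$. The queries

$$M_i(K)=\varphi_i(|K\cap D|)+\epsilon\,\mathbf 1[\xi\in K]+\mathrm{Lap},$$

with independent noises, are $\epsilon$-differentially private and have bounded scores. Consider the event that all $k$ answers exceed a large threshold. Since $\xi$ lies in exactly one part of $RS(D\cup\{\xi\})$, equation (1) and the definition of $\sigma$ give

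$$e^\epsilon\,\mathbb E_{RS(D\cup\{\xi\})}\,e^{\Phi((|K_i\cap D|)_i)}\le e^\sigma\,\mathbb E_{RS(D)}\,e^{\Phi((|K_i|)_i)}.$$

Take $D=D_N$, let $\xi$ be the next item, and average over the order. Given $D_{N+1}$ and its partition, $\xi$ is uniform in $D_{N+1}$. It therefore lies in part $i$ with probability $S_i^{N+1}/(N+1)$. □

Taking $\Phi=0$ shows that $\Lambda\ge1$.

### A.2. Proof of Theorem 4.3(a)

If $r\ge2\epsilon$, the claim is $\Lambda\ge1$. Assume that $d=2\epsilon-r>0$. Fix a nonempty proper subset $A$ of the parts and put $a=p_A$. Let $z_i=e^{2\epsilon}$ for $i\in A$ and $z_i=1$ otherwise. Define

$$F_N(t)=\mathbb E\prod_i(z_i+t)^{S_i^N},\qquad t\ge0.$$

**Privacy bounds the derivative.** The numbers $\ln(z_i+t)$ lie in an interval of length $2\epsilon$. Subtract its midpoint from each, and use the results as the coefficients of a linear $\Phi$ in (4). The subtracted constant cancels, because the arguments of $\Phi$ on both sides have sum $N$. We obtain

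$$F_{N+1}'(t)\le(N+1)\Lambda F_N(t).\tag{5}$$

**Balance bounds the initial value.** Average the balance inequalities over $i\in A$ and $j\notin A$ with weights proportional to $p_ip_j$. Every possible size vector $s\in\Sigma_N$ then satisfies

$$\frac1N\sum_{i\in A}s_i\le\frac{ae^r}{1-a+ae^r}+o(1).$$

Consequently,

$$\frac1N\sum_i\frac{s_i}{z_i}\ge m-o(1),\qquad\text{where }m=\frac{1-a+ae^{-d}}{1-a+ae^r}.$$

Fix $m'\in(0,m)$. For all $N\ge N_0$, with $N_0$ independent of $n$, it follows that $F_{N+1}'(0)\ge(N+1)m'F_{N+1}(0)$. By (5), $F_{N+1}(0)\le(\Lambda/m')F_N(0)$ for these $N$. For smaller $N$ we have $F_N(0)\le e^{2\epsilon N}$. Hence there is $B\ge1$, independent of $n$, such that

$$F_N(0)\le B(\Lambda/m')^N\qquad(0\le N\le n).$$

**Integration.** We claim that $F_N(t)\le B\Lambda^N(t+1/m')^N$ for all $t\ge0$. This holds for $N=0$. If it holds for $N$, then (5) gives

$$F_{N+1}(t)\le B(\Lambda/m')^{N+1}+B\Lambda^{N+1}\int_0^t(N+1)(u+1/m')^N\,du=B\Lambda^{N+1}(t+1/m')^{N+1}.$$

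On the other hand, centring and Jensen's inequality give

$$\ln F_n(t)\ge n\sum_ip_i\ln(z_i+t)-o(n).$$

Let $n\to\infty$ and then $m'\to m$. We obtain

$$\Lambda\ge\frac{(e^{2\epsilon}+t)^a(1+t)^{1-a}}{t+1/m}\qquad(t\ge0).$$

**Choice of $t$.** Take $t=(e^{2\epsilon}-e^d)/(e^d-1)\ge0$, so that $e^{2\epsilon}+t=e^d(1+t)$. The numerator is $(1+t)e^{ad}$. Since $e^r=e^{-d}e^{2\epsilon}$, the denominator is

$$t+\frac1m=\frac{(1-a)(1+t)+ae^{-d}(t+e^{2\epsilon})}{1-a+ae^{-d}}=\frac{1+t}{1-a+ae^{-d}}.$$

Therefore

$$\ln\Lambda\ge ad+\ln(1-a+ae^{-d})=\ln\big(a+(1-a)e^d\big)-(1-a)d.$$

This is the term of $\Gamma(d)$ belonging to the complement of $A$. The empty and full sets contribute zero, so maximising over $A$ proves the bound.

It remains to remove centring in the two stated cases. If $r=0$, balance implies centring. For equal parts, permute the output parts uniformly at random. This makes the partitioner centred and preserves balance. It does not increase stability, because the class of queries is invariant under permutations and a fixed mixture of $\sigma$-differentially private mechanisms is $\sigma$-differentially private. □

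### A.3. Proof of Theorem 4.4(a)

The bound involving $\Gamma(2\epsilon)$ is Theorem 4.3(a) with $r=0$. For the other, put $\alpha=\epsilon/(2(w+1))$ and $X^N=S^N-Np$. Balance gives $\|X^N\|_\infty\le w$, so

$$G_N:=\mathbb E\,e^{\alpha\|X^N\|_2^2}\in[1,e^{\alpha kw^2}].$$

Apply (4) with the $\epsilon$-Lipschitz functions $\varphi_i(u)=\alpha\min\{(u-N/k)^2,(w+1)^2\}$. The truncation is inactive on both sides, and $S_i^{N+1}/(N+1)\ge\frac1k\big(1-\frac{kw}{N+1}\big)$. For $N\ge kw$, Jensen's inequality and (2) yield

$$\Lambda G_N\ge\Big(1-\frac{kw}{N+1}\Big)\mathbb E\,\frac1k\sum_ie^{\alpha\|X^{N+1}-v^i\|_2^2}\ge\Big(1-\frac{kw}{N+1}\Big)e^{\alpha(1-1/k)}G_{N+1}.$$

Multiply over $kw\le N<n$, take $n$th roots, and let $n\to\infty$. This gives $\ln\Lambda\ge\alpha(1-1/k)$.

For the last assertion, choose $A$ with $a=p_A\in[1/3,1/2]$. The function $d\mapsto\ln(1-a+ae^d)-ad$ and its derivative vanish at zero. Its second derivative is at least $a(1-a)e^{-d}$ for $d\ge0$. Thus $\Gamma(2\epsilon)\ge\frac49e^{-2}\epsilon^2$ when $\epsilon\le1$. □

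## Appendix B. Stability of Symmetric Partitioners

### B.1. Proof of Theorem 4.1

Fix a query $M$, an event $E$, a dataset $D$ of size $N$, and an item $\xi\notin D$. By privacy, $F(K)=\Pr[M(K)\in E]$ is either identically zero or everywhere positive. Assume the latter, and let $f(s)$ be the average of $F$ over the partitions of $D$ with sizes $s$.

Moving a uniformly chosen item from part $i$ to part $j$ turns a uniform partition with sizes $s$ into one with sizes $s-\mathbf e_i+\mathbf e_j$. It changes $\ln F$ by at most $\epsilon_i+\epsilon_j$. Any two size vectors are joined by such moves from parts in surplus to parts in deficit, so $f\in\mathcal F_N$.

We have $\Pr[M(RS(D))\in E]=\pi_N(f)$. Under $RS(D\cup\{\xi\})$, condition on $\xi$ lying in part $i$ and on the old items having sizes $s$. The old items then form a uniform partition, and removing $\xi$ changes $\ln F$ by at most $\epsilon_i$. Hence

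$$\sum_ie^{-\epsilon_i}\nu_{N,i}(f)\le\Pr[M(RS(D\cup\{\xi\}))\in E]\le\sum_ie^{\epsilon_i}\nu_{N,i}(f).$$

This proves the upper bound.

Conversely, given $f\in\mathcal F_N$, extend $\ln f$ to $\mathbb Z^k$ by McShane's formula [12],

$$\varphi(u)=\min_{s\in\Sigma_N}\Big[\ln f(s)+\sum_i\epsilon_i|u_i-s_i|\Big].$$

The two queries

$$M^\pm(K)=\varphi\big((|K_i\cap D|)_i\big)\pm\sum_i\epsilon_i\mathbf 1[\xi\in K_i]+\mathrm{Lap}$$

have the required budgets and bounded scores. By (1), their upper tails attain the two ratios. □

### B.2. Proof of Theorem 4.3(b)

We use the parameters of Algorithm 1. Balance and the bound on $w$ hold by construction.

**The penalty.** Put $u_i=\kappa p_*x_i/p_i$. Up to a term independent of $\theta$, the objective defining $H(x)$ is $-\sum_ip_i(\theta_i-u_i)^2/(2\kappa p_*)$. It therefore has a unique maximiser $\theta(x)$, the weighted projection of $u$ onto the closed convex set $\{\operatorname{osc}\theta\le d\}$. We need two properties. The first is

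$$0\le H(x+v)-H(x)-\langle\theta(x),v\rangle\le\frac\kappa2\|v\|_2^2.\tag{6}$$

The left inequality follows by using $\theta(x)$ at $x+v$. For the right one, strong concavity and $p_i\ge p_*$ show that the objective at $x$ and any feasible $\theta'$ is at most $H(x)-\|\theta'-\theta(x)\|_2^2/(2\kappa)$. Add $\langle\theta',v\rangle$ and maximise over $\theta'$.

The second property concerns a largest coordinate $u_i$ and a smallest coordinate $u_j$:

$$u_i-u_j\ge d\quad\Longrightarrow\quad\theta_i(x)-\theta_j(x)=d.\tag{7}$$

Indeed, the coordinates of $\theta(x)$ lie in some interval of length $d$. If this interval protrudes from $[u_j,u_i]$, slide it until it just fits. No coordinate of $u$ becomes farther from it. By uniqueness, $\theta(x)$ is obtained by clipping $u$ to the resulting interval, which gives (7).

**Stability before conditioning.** Consider the symmetric partitioner with size laws

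$$\mu_N(s)=\mathrm{Mult}_N(s)\,e^{-H(s-Np)}/Z_N$$

on all of $\Sigma_N$, and write $x=s-Np$. Its measures $\nu_{N,i}$ are

$$\nu_{N,i}(s)=p_i\,\mathrm{Mult}_N(s)\,e^{-H(x+v^i)}/Z_{N+1}.$$

Their sum is a probability measure, so

$$\sum_i\nu_{N,i}(s)=\mu_N(s)\frac{R(s)}{\mu_N(R)},\qquad R(s)=\sum_ip_ie^{H(x)-H(x+v^i)}.$$

By (6), $R(s)\le\sum_ip_ie^{\langle\theta,p\rangle-\theta_i}$ at $\theta=\theta(x)$. This expression is convex in $\theta$ and is unchanged when a constant is added to all coordinates. Its maximum over $\operatorname{osc}\theta\le d$ is therefore attained at a vertex of $[-d,0]^k$, and equals $e^{\Gamma(d)}$. In the other direction, (6), (2) and Jensen's inequality give $R(s)\ge e^{-\kappa/2}$.

Thus $|\ln(R(s)/\mu_N(R))|\le\Gamma(d)+\kappa/2$ for every $s$. By Theorem 4.1, this partitioner has stability at most

$$\epsilon+\Gamma(d)+\kappa/2.\tag{8}$$

**Imbalance is unlikely given any answer.** Let $f\in\mathcal F_N$, and let $\mu_N^f$ be the probability law proportional to $f\mu_N$. Write $\ell_i=s_i/p_i$. Let $U_{ij}$ be the set of unbalanced vectors for which $\ell_i$ is largest and $\ell_j$ is smallest. These sets cover all unbalanced vectors, and on $U_{ij}$ we have $\ell_i>e^r\ell_j+w/p_*$.

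Map $s\in U_{ij}$ to $s'=s-L\mathbf e_i+L\mathbf e_j$. The three factors in the weight of $s$ change as follows.

- Since $w\ge(1+e^r)L$, we have $(s_i-L)/p_i>e^r(s_j+L)/p_j$. Hence $s'\in\Sigma_N$, and
$$\frac{\mathrm{Mult}_N(s')}{\mathrm{Mult}_N(s)}=\prod_{l=0}^{L-1}\frac{(s_i-l)/p_i}{(s_j+l+1)/p_j}\ge e^{rL}.$$
- We have $u_i-u_j=\kappa p_*(\ell_i-\ell_j)\ge\kappa w\ge d$. By (6) and (7), $H$ decreases by at least $dL-\kappa L^2$.
- Finally, $f(s')\ge e^{-2\epsilon L}f(s)$.

As $r+d\ge2\epsilon+\eta$ and $\kappa L=\eta/2$, we obtain $\mu_N^f(s')\ge e^{\eta L/2}\mu_N^f(s)$. The map is injective, so $\mu_N^f(U_{ij})\le e^{-\eta L/2}$. The set $\mathcal B_N$ of balanced vectors therefore satisfies

$$\mu_N^f(\mathcal B_N)\ge1-k^2e^{-\eta L/2}\ge1-\eta/4.\tag{9}$$

This includes the case $f=1$, so Algorithm 1 is well defined.

**Conditioning.** Algorithm 1 uses $\pi_N=\mu_N(\,\cdot\mid\mathcal B_N)$. By (9), for every $f\in\mathcal F_N$,

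$$\left|\ln\frac{\pi_N(f)}{\mu_N(f)}\right|=\left|\ln\frac{\mu_N^f(\mathcal B_N)}{\mu_N(\mathcal B_N)}\right|\le-\ln(1-\eta/4)\le\eta/3.$$

Appendix B.1 showed that every nonzero output probability is the expectation of such an $f$. Conditioning thus changes its logarithm by at most $\eta/3$ on each of two neighbouring datasets. With (8) and the Lipschitz property of $\Gamma$, this gives

$$\sigma_{RS}(\epsilon)\le\sigma^*+\eta+\eta/4+2\eta/3\le\sigma^*+2\eta.$$

**Centring.** Choose $s\in\Sigma_N$ with $\|s-Np\|_\infty<1$. Its penalty is bounded independently of $N$, and its multinomial probability is at least inverse polynomial in $N$ by Stirling's formula. So $Z_N$ is at least inverse polynomial. Since $H\ge0$, (9) gives $\pi_N\le\frac43\mathrm{Mult}_N/Z_N$. By Hoeffding's inequality, deviations larger than $N^{2/3}$ have multinomial probability at most $2ke^{-2N^{1/3}}$. They therefore have probability $o(1)$ under $\pi_N$, and the partitioner is centred. □

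### B.3. Proof of Theorem 4.4(b)

If $w<128$, equation (3) gives $\sigma_{RS}(\epsilon)\le\epsilon+256\epsilon/w$. Assume $W=w/2\ge64$. Every size drawn by Algorithm 2 is within $W$ of $N/k$, so the partitioner is $(0,w)$-balanced. All implied constants below are absolute.

Log-concave sequences are understood to have no internal zeros. They are closed under products and convolutions. We use the following result.

**Efron's theorem** [7]. *If $Y_1,\dots,Y_m$ are independent integer variables with log-concave laws and $g$ is coordinatewise nondecreasing, then $\mathbb E[g(Y)\mid\sum_jY_j=n]$ is nondecreasing over the possible values $n$.* By Strassen's theorem [16], the conditional laws at $n\le n'$ can then be coupled so that $Y\le Y'$ coordinatewise. In this coupling $\|Y-Y'\|_1=n'-n$.

**Reduction to derivative bounds.** Fix $N$ and $f\in\mathcal F_N$. For $\|y\|_\infty\le1$ define

$$A_f(y)=\sum_{s\in\Sigma_N}f(s)\prod_j\frac{h(s_j-N/k+y_j)}{s_j!},\qquad G(y)=\ln\frac{A_f(y)}{A_1(y)}.$$

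These sums are positive, because some $s$ has all $|s_j-N/k|<1$. They are smooth, because $h$ is smooth on $\mathbb R$.

The measure $\nu_{N,i}$ is proportional to the summands of $A_1(v^i)$, and by symmetry it has mass $1/k$. Hence $\pi_N(f)=e^{G(0)}$ and $\nu_{N,i}(f)=e^{G(v^i)}/k$. Put $\delta_i=G(v^i)-G(0)$. By Theorem 4.1, it suffices to prove

$$\Big|\ln\frac1k\sum_ie^{\delta_i}\Big|=O(\epsilon^2+\epsilon/W).\tag{10}$$

We will show that at every point $y=\beta v^i$ with $0\le\beta\le1$, and for all $j,l$,

$$\partial_jG(y)=O(\epsilon),\qquad\partial_j\partial_lG(y)=O(\epsilon^2+\epsilon/W).\tag{11}$$

Since $\|v^i\|_1\le2$, this gives $\delta_i=O(\epsilon)$ and $\delta_i=\langle\nabla G(0),v^i\rangle+O(\epsilon^2+\epsilon/W)$. The linear terms average to zero by (2). Jensen's inequality and Hoeffding's lemma show that $\ln\frac1k\sum_ie^{\delta_i}$ is within $O(\epsilon^2)$ of $\frac1k\sum_i\delta_i$. Thus (11) implies (10).

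Fix $y=\beta v^i$. Let $P$ and $P_f$ be the laws of $S\in\Sigma_N$ proportional to the summands of $A_1(y)$ and $A_f(y)$, with expectations $\mathbb E$ and $\mathbb E_f$. Put $X_j=S_j-N/k+y_j$ and $T_j=\psi'(X_j)$. Differentiation gives

$$\partial_j\ln A_f=-\mathbb E_fT_j,\qquad\partial_j\partial_l\ln A_f=\operatorname{Cov}_f(T_j,T_l)-\mathbf 1[j=l]\,\mathbb E_f\psi''(X_j).\tag{12}$$

**Step 1: the effect of $f$ on one or two coordinates.** For a set $J$ of one or two indices, let $f_J(u)=\mathbb E[f(S)\mid S_J=u]$. Given $S_J$, the other coordinates under $P$ are independent log-concave variables conditioned on their sum. For possible values $u,u'$ of $S_J$, Efron's theorem couples those coordinates at distance at most $\|u-u'\|_1$. Therefore

$$|\ln f_J(u)-\ln f_J(u')|\le2\epsilon\|u-u'\|_1.\tag{13}$$

The law of $S_J$ under $P_f$ has density $f_J/\mathbb Ef$ with respect to its law under $P$.

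**Step 2: the means under $P$.** The law of $S_j$ is proportional to $h(s-N/k+y_j)\rho_j(s)$. Here $\rho_j(s)$ is $1/s!$ times the convolution of the other coordinates' weights, evaluated at $N-s$. In particular, $\rho_j$ is log-concave.

For the distinguished coordinate $i$, consider the laws proportional to $h(s+c+\tau)\rho_i(s)$, where $c=-(N+\beta)/k$ and $0\le\tau\le1$. The actual law is the one with $\tau=\beta$. Since $h$ is log-concave, these laws decrease with $\tau$ in likelihood ratio order.

At $\tau=0$ all coordinates have the same weights, so the mean is $N/k$. At $\tau=1$, the variable $S_i+1$ has weights $h(s+c)\rho_i(s-1)$. By log-concavity of $\rho_i$, this law dominates the law at $\tau=0$. Hence $N/k-1\le\mathbb ES_i\le N/k$. The other coordinates share the deficit equally, and so $|\mathbb EX_j|\le2$ for every $j$.

**Step 3: slopes near the boundary.** Regard $\rho=\rho_j$ as a function of $x=s-N/k+y_j$. We claim that

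$$\rho(x+1)\le e^{40/W}\rho(x)\qquad\text{for }x\ge W/2.\tag{14}$$

Suppose this fails at $x$. By log-concavity, $\rho(x'+1)\ge e^{40/W}\rho(x')$ for all $x'\le x$. Let $x_0$ be the lattice point in $[2,3)$. The support of $\rho$ contains $x+1$ and, by Step 2, a point at most $2$. Thus $\rho(x_0)>0$.

Consider $\sum_{x'}(x'-2)h(x')\rho(x')$. Its negative terms have total absolute value at most $(W+2)(W+3)\rho(x_0)\le2W^2\rho(x_0)$. There are at least $W/5$ lattice points in $[W/4,W/2]$. At each of them,

$$x'-2\ge W/5,\qquad h(x')\ge e^{-3},\qquad\rho(x')\ge e^8\rho(x_0).$$

They contribute at least $e^5W^2\rho(x_0)/25>2W^2\rho(x_0)$. The sum is therefore positive, contradicting $\mathbb EX_j\le2$. This proves (14). Its mirror image follows in the same way from $\mathbb EX_j\ge-2$.

**Step 4: moments.** Put $b=2\epsilon+64/W\le3$ and $L=\lceil\sqrt{W/b}\,\rceil\le W/4$. Let $x>3W/4$ be a possible value of $X_j$. Then $x-L\ge W/2$ is also a possible value, and

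$$\psi(x-L)\le W/L+1\le\sqrt{bW}+1,\qquad bL\le\sqrt{bW}+3.$$

By (13) and (14),

$$\frac{P_f[X_j=x]}{P_f[X_j=x-L]}\le e^{bL+\psi(x-L)-\psi(x)}\le e^{2\sqrt{bW}+4-\psi(x)}.$$

The mirror bound holds for $x<-3W/4$, and $\psi<5$ on $[-3W/4,3W/4]$. Summing over $x$ gives

$$P_f[\psi(X_j)>z]\le2e^{2\sqrt{bW}+4-z}\qquad(z\ge5).$$

Hence $\mathbb E_f\psi(X_j)^4=O(b^2W^2)$. Direct differentiation shows that $|\psi'|\le\psi^2/W$ and $0\le\psi''\le\psi^4/W^2$. Consequently,

$$\mathbb E_f[T_j^2+\psi''(X_j)]=O\big((\epsilon+1/W)^2\big),\qquad\mathbb E[T_j^2+\psi''(X_j)]=O(1/W^2).\tag{15}$$

The second estimate is the case $f=1$, $\epsilon=0$ of the first.

**Step 5: proof of (11).** There are two cases.

*Case $\epsilon W\ge1$.* By (12), (15) and Cauchy–Schwarz, the first derivatives of $\ln A_f$ and $\ln A_1$ are $O(\epsilon)$, and their second derivatives are $O(\epsilon^2)$.

*Case $\epsilon W<1$.* By (13), $\ln f_J$ varies by at most $8\epsilon W$, so $f_J/\mathbb Ef=1+O(\epsilon W)$. Every function $U$ of at most two coordinates therefore satisfies

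$$|\mathbb E_fU-\mathbb EU|=O(\epsilon W)\,\mathbb E|U|.$$

By (15), this difference is $O(\epsilon)$ for $U=T_j$, and $O(\epsilon/W)$ for $U=T_jT_l$ and $U=\psi''(X_j)$. Both means of $T_j$ are $O(1/W)$, so the products $\mathbb E_fT_j\,\mathbb E_fT_l$ and $\mathbb ET_j\,\mathbb ET_l$ also differ by $O(\epsilon/W)$. Substituting in (12) gives (11) and completes the proof. □
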